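# Robust scale function estimation with heavy-tailed errors and a merely bounded regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-based estimators of a scale function need a smooth regression function. We show that boundedness is enough when the central error distribution is a known normal scale mixture with a power tail. The design is equispaced, the log-scale function is constant or lies in a periodic Sobolev ball, and a vanishing fraction of gross errors is allowed. Under a regular variation condition on the characteristic function $\hat f$ of the errors, we determine the minimax rate. It is attained using a bounded score and a data-driven bandwidth. Without gross errors, the classical rate is retained if and only if $\int (1+t^2)^{-1}\log\hat f(t)\,dt$ converges. For Student and Cauchy-contaminated normal errors we also obtain the exact constant. For example, with Cauchy errors and $n$ arbitrary bounded means, the minimax mean squared error for the logarithm of a common scale is asymptotic to $(\log\log n)/n$.

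*Keywords:* Cross-validation; Heteroscedasticity; Incidental parameters; M-scale estimators; Min–max bias; Quasi-analyticity.

## 1. Introduction

Suppose that responses are observed at the points $x_i=i/n$ according to

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$

where the errors $U_i$ are independent with a known central distribution $F_0$. The target is the scale function $\sigma$, and the regression function $g$ is a nuisance.

Since Rice (1984), the usual way of removing $g$ has been to take differences of neighboring responses. Ghement et al. (2008) and Boente et al. (2010) applied bounded scores to these differences. Boente et al. (2012) added robust cross-validation and derived the limit distribution under random bandwidths. Their theory allows Cauchy errors, and their simulations include a normal distribution with a Cauchy component. Their limit distribution is obtained for Lipschitz $g$. Some restriction of this kind is needed for differencing, which does not remove a mean such as $g(x_i)=(-1)^i$.

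How much must be assumed about $g$ in order to estimate $\sigma$? For normal errors the answer is known. Wang et al. (2008) showed that, if $g$ and $\sigma^2$ have Hölder exponents $\alpha$ and $\beta$, the minimax squared error has order $\max\{n^{-4\alpha},n^{-2\beta/(2\beta+1)}\}$. If $g$ is only bounded, the order is $(\log\log n/\log n)^2$, even for constant $\sigma$ (Kotekal, 2024). The random-design rates of Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026) also rely on smoothness of $g$.

There are indications that other error laws behave differently. Non-normal noise permits higher-order removal of a small nuisance error in treatment effect estimation (Mackey et al., 2018; Jin et al., 2025). Heteroscedasticity can be estimated from a vanishing fraction of extreme observations (Einmahl et al., 2016). On the other hand, Butucea and Matias (2005) obtained only logarithmic rates for the noise level in a convolution model, under Fourier conditions on the signal. We know of no earlier determination of the minimax risk in (1) for heavy-tailed errors and arbitrary bounded $g$, even when $\sigma$ is constant. That case is the problem of Neyman and Scott (1948) with one observation per mean.

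This paper solves the problem for normal scale mixtures with a power tail, under a regular variation condition on the characteristic function. Giving up all smoothness of $g$ divides the sample size by a factor $D_n$, whose order we determine. This factor is bounded for symmetric stable laws of index less than one, and has order $(\log\log n)^\nu$ for Student's $t_\nu$. It never grows faster than a power of $\log n$. When the characteristic function decays exponentially, we find the exact minimax constant, and also the exact min–max bias under a vanishing fraction of gross errors.

Section 2 introduces the score functions, and Section 3 describes the bandwidth selector. The main results are stated in Section 4 and specialized to common error distributions in Section 5. Section 6 discusses their limitations. All proofs are in the Appendix.

## 2. The score functions

We fix $M,M_0>0$, write $\theta=\log\sigma$, and assume throughout that $|g|\le M$ and $|\theta|\le M_0$. Let $U\sim F_0$ have density $f$ and characteristic function $\hat f$. Put

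$$p(R)=P(|U|>R),\qquad \Lambda(t)=-\log\hat f(t).$$

We use the following conditions.

**E1.** $U=WZ$, where $Z$ is standard normal, $W>0$ is independent of $Z$, and $s^\nu P(W>s)$ has a positive finite limit as $s\to\infty$, for some $\nu>0$.

**E2.** $\Lambda$ is regularly varying at infinity.

**E3.** $\Lambda(t)/t\to a\in(0,\infty)$ as $t\to\infty$.

Condition E1 is always in force. Condition E2 is used only for lower bounds. Condition E3, which implies E2, is used for exact constants.

Under E1, $\hat f(t)=E\exp(-t^2W^2/2)$ decreases strictly from 1 to 0 on $[0,\infty)$. Define $\tau_s>0$ by $\hat f(\tau_s)=e^{-s}$, and set

$$k(L)=\min\{k\in\mathbb N:\ k\log(e+k/\tau_k)\ge L\},\qquad \rho(L)=\sum_{j=1}^{k(L)}\frac1{\tau_j}. \tag{2}$$

Both functions are nondecreasing, $k(L)\to\infty$, and $\rho(L)\le k(L)/\tau_1\le\lceil L\rceil/\tau_1$.

We seek a bounded score $\chi$ such that $E\chi(z+U)$ is at most $e^{-2L}$ in absolute value for all bounded shifts $z$, but reacts to a change of scale. Fix $\eta\in(0,1/6)$ and an even $C^\infty$ function $\kappa_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. Given a threshold $R$, a symmetric random variable $V$ and a frequency $T\le\infty$, let

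$$\kappa(y)=E\kappa_0\Big(\frac{y+V}R\Big),\qquad \chi_0(y)=1-\frac1{2\pi}\int_{-T}^Te^{ity}\,\frac{\hat\kappa(t)}{\hat f(t)}\,dt. \tag{3}$$

Here $\hat\kappa$ is the Fourier transform of $\kappa$. If $T=\infty$, then $E\chi_0(z+U)=1-\kappa(z)$. So $V$ should be as concentrated as possible while its distribution remains at least as smooth as $F_0$.

**Score (a), under E3.** Let $V$ have density proportional to $\exp\{-\cosh(\pi x/(2b))\}$, where $b=(1+\eta/2)a$. Take

$$T=\infty,\qquad R=(1+\eta)\frac{2a}\pi\log L,\qquad \chi=\chi_0.$$

**Score (b), under E1 alone.** Let $k=k(L)$ and let the $V_{jl}$ be independent and uniform on $[-1,1]$. For a large integer $A$ and a large constant $A_1$, take

$$V=e\sum_{j=1}^k\frac1{\tau_j}\sum_{l=1}^AV_{jl},\qquad T=\tau_k,\qquad R=A_1\rho(L).$$

With $\operatorname{sinc}y=\sin y/y$, put

$$u_0(z)=E\chi_0(z+U),\qquad s(z)=\operatorname{sinc}^2\Big(\frac{Tz}{4k}\Big),\qquad \omega(z)=P\{\operatorname{Bin}(2k,s(z))>k\}.$$

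Then $\chi=\chi_0-\chi_1$, where $\chi_1$ has Fourier transform $\widehat{u_0\omega}/\hat f$.

**Proposition 2.1.** *Assume E1 and let $M_1=Me^{M_0+1}$. Use score (b) with suitable constants $A,A_1$ depending on $F_0,M,M_0,\eta$, or use score (a) if E3 holds. For all large $L$ we have $-\eta\le\chi\le1+\eta$. Moreover, for $|z|\le M_1$ and $|t|\le M_0+1$,*

$$\big|E\chi(z+e^tU)-p(R)(e^{\nu t}-1)\big|\le C\eta\,p(R)|t|+e^{-2L}, \tag{4}$$

$$E\chi^2(z+e^tU)\le p(R)(e^{\nu t}+C\eta). \tag{5}$$

*The constant $C$ does not depend on $\eta$ or $L$.*

**Remark 2.1.** Dividing by $\hat f$ to obtain a prescribed expectation is the corrected-score device of Stefanski (1989). Eliminating incidental parameters through such moment conditions is also the idea of functional differencing (Bonhomme, 2012). The sum of uniform variables in score (b) is Ingham's (1934) construction.

## 3. A robust bandwidth selector

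We allow gross errors. From now on the responses are independent with

$$Y_i\sim(1-\epsilon)\,\mathcal L\{g(x_i)+\sigma(x_i)U\}+\epsilon H_i, \tag{6}$$

where the distributions $H_i$ are arbitrary and $\epsilon=\epsilon_n\to0$ is given. Model (1) is the case $\epsilon=0$. Set

$$L_n=\log\min(n,1/\epsilon_n).$$

Fix a large integer $K$. Use either score with $\eta=K^{-6}$ and $L=L_n$, and write $p=p(R)$. Define $J$ by $K^J\le\sqrt n<K^{J+1}$. We compute estimators $\hat\theta_J,\hat\theta_{J-1},\dots,\hat\theta_0$, using fresh observations at each stage.

**Initial estimator.** Divide $(0,1]$ into $\lfloor n^{1/4}\rfloor$ equal intervals. In each interval, average $1+\chi(Y_i)/p$ over the indices divisible by $K^J$, and truncate the average to $[e^{-\nu M_0},e^{\nu M_0}]$. On that interval, $\hat\theta_J$ is $1/\nu$ times the logarithm of the result.

**Stage $j=J-1,\dots,0$.** Among the indices $i=K^jl\le n$, those with $l\equiv1\pmod K$ form the validation set. Those with $l\not\equiv0,1\pmod K$ form the training set.

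Regard $(0,1]$ as a circle. Within each set, the *cell* of $i$ is the arc from the preceding design point of that set to $x_i$. Let $\tilde\theta_i$ be the average of $\hat\theta_{j+1}$ over this cell, and form the one-step pseudo-response

$$\tilde Y_i=\tilde\theta_i+\frac{\chi(Y_ie^{-\tilde\theta_i})-\epsilon/2}{\nu p}. \tag{7}$$

Assigning these values to their cells gives two step functions, $\tilde Y^{\rm tr}$ and $\tilde Y^{\rm val}$.

Let $S_{r,h}$ be the kernel smoother that multiplies the $l$th Fourier coefficient by $(1-|2\pi lh|^r)_+$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$. Choose $(\hat r,\hat h)$ to minimize

$$CV(r,h)=\|S_{r,h}\tilde Y^{\rm tr}-\tilde Y^{\rm val}\|^2 \tag{8}$$

over integers $1\le r\le\log n$ and bandwidths $h=e^{-l/\log n}$ with integer $0\le l\le\log^2n$. Finally, $\hat\theta_j$ is $S_{\hat r,\hat h}\tilde Y^{\rm tr}$, truncated pointwise to $[\hat\theta_J-K^{-3},\hat\theta_J+K^{-3}]$.

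The estimator of the scale function is $\hat\sigma=\exp(\hat\theta_0)$.

## 4. Asymptotic behavior and optimality

Let $\Theta_0$ be the class of constant functions with $|\theta|\le M_0$. For an integer $\beta\ge1$ and $Q>0$, let $\Theta(\beta,Q)$ be the class of functions in the periodic Sobolev space of order $\beta$ with $|\theta|\le M_0$ and $\|\theta^{(\beta)}\|^2\le Q$.

As in Boente et al. (2012), errors are measured on the logarithmic scale. For either class $\Theta$, put

$$\mathcal R_n(\hat\theta)=\sup_{\theta\in\Theta,\ |g|\le M,\ H_1,\dots,H_n}E\|\hat\theta-\theta\|^2,\qquad \mathcal R_n=\inf_{\hat\theta}\mathcal R_n(\hat\theta),$$

where the infimum is over all estimators.

For $\Theta_0$, define $\mathcal P(v)=v$. For $\Theta(\beta,Q)$, let $\mathcal P(v)$ be Pinsker's (1980) risk at noise variance $v$:

$$h(v)=\Big\{\frac{\beta v}{\pi(\beta+1)(2\beta+1)Q}\Big\}^{1/(2\beta+1)},\qquad \mathcal P(v)=(2\beta+1)Q\,h(v)^{2\beta}.$$

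In the latter case, $\mathcal P(v)$ is a constant multiple of $v^{2\beta/(2\beta+1)}$.

Let $v_n=1/(n\nu^2p)$. We also consider a *fixed-bandwidth version* of the estimator. At stage $j$ it replaces the selected smoother by $S_{\beta,h(K^jv_n)}$ for $\Theta(\beta,Q)$, and by integration over $[0,1]$ for $\Theta_0$.

**Theorem 4.1.** *Assume E1 and $\epsilon_n\to0$. For every $\delta>0$ there is a $K_0$, independent of $(\beta,Q)$, such that for each $K\ge K_0$ and all large $n$,*

$$\mathcal R_n(\hat\theta_0)\le(1+\delta)\Big\{\mathcal P(v_n)^{1/2}+\iota\,\frac{\epsilon_n}{2\nu p}\Big\}^2.$$

*This holds with $\iota=3$ for the cross-validated estimator on every class $\Theta(\beta,Q)$. It holds with $\iota=1$ for the fixed-bandwidth version on either type of class.*

The next result shows that the order of this bound cannot be improved.

**Theorem 4.2.** *Assume E1, E2 and $\epsilon_n\to0$, and let $D_n=\rho(L_n)^\nu$. For $\Theta_0$ and for each $\Theta(\beta,Q)$,*

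$$\mathcal R_n\asymp\mathcal P(D_n/n)+(\epsilon_nD_n)^2.$$

**Corollary 4.1.** *Assume E1, E2 and $\epsilon_n=0$. Then $\mathcal R_n=O(\mathcal P(1/n))$ if and only if*

$$\int_{-\infty}^\infty\frac{\log\hat f(t)}{1+t^2}\,dt>-\infty.$$

*In particular, this condition is necessary and sufficient for estimating a constant log-scale with maximal mean squared error $O(1/n)$.*

Under E3 the constants can be identified.

**Theorem 4.3.** *Assume E1, E3 and $\epsilon_n\to0$. Define*

$$p_n=P\Big(|U|>\frac{2a}\pi\log L_n\Big),\qquad r_n=\mathcal P\Big(\frac1{n\nu^2p_n}\Big),\qquad B_n=\frac{\epsilon_n}{2\nu p_n}.$$

*For $\Theta_0$ and for each $\Theta(\beta,Q)$,*

$$(1-o(1))\max(r_n,B_n^2)\le\mathcal R_n\le(1+o(1))\big(r_n^{1/2}+B_n\big)^2.$$

*Consequently:*

*(i) If $B_n^2=o(r_n)$, and in particular if $\epsilon_n=0$, then $\mathcal R_n\sim r_n$. For every $\delta>0$, one cross-validated estimator satisfies $\limsup\mathcal R_n(\hat\theta_0)/r_n\le1+\delta$ on every Sobolev class for which $B_n^2=o(r_n)$.*

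*(ii) If $r_n=o(B_n^2)$, then $\mathcal R_n^{1/2}\sim B_n$.*

**Remark 4.1.** The indicator of $\{|\sigma U|>R\}$ has Fisher information asymptotic to $\nu^2p(R)$ for $\log\sigma$ at $\sigma=1$. In model (1), part (i) therefore says that the usable information equals that carried by the exceedances of $(2a/\pi)\log\log n$. A bounded regression function can hide the rest, however small the fixed bound $M$ is.

## 5. Examples

Each distribution in Table 1 satisfies E1 and E2. The last column follows from (2). For the stable laws with $\alpha>1$ and for the slash, $k(L)\asymp L/\log L$.

**Table 1.** The factor $D_n$ by which the sample size is divided when $g$ is only bounded and $\epsilon_n=0$.

| Central distribution | Tail index | Order of $\tau_j$ | Order of $D_n$ |
|---|---|---|---|
| Symmetric $\alpha$-stable, $0<\alpha<1$ | $\alpha$ | $j^{1/\alpha}$ | $1$ |
| Cauchy, or normal with a Cauchy component | $1$ | $j$ | $\log\log n$ |
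| Student $t_\nu$ | $\nu$ | $j$ | $(\log\log n)^\nu$ |
| Symmetric $\alpha$-stable, $1<\alpha<2$ | $\alpha$ | $j^{1/\alpha}$ | $(\log n/\log\log n)^{\alpha-1}$ |
| Slash | $1$ | $j^{1/2}$ | $(\log n/\log\log n)^{1/2}$ |

Student's distribution satisfies E3 with $a=\sqrt\nu$.

Now let $F_0=(1-w_0)N(0,1)+w_0\,\mathcal C(0,s)$, where $0<w_0\le1$ and $\mathcal C(0,s)$ is the Cauchy law with scale $s$. With $s=4$, this is the symmetric contamination model of Boente et al. (2012). Here $\nu=1$, $a=s$ and $p(R)\sim2w_0s/(\pi R)$. If $F_0$ is known and $\epsilon_n=0$, Theorem 4.3 gives

$$\mathcal R_n\sim\mathcal P\Big(\frac{\log\log n}{w_0n}\Big).$$

Thus any known Cauchy component replaces the logarithmic rate of the normal model by a nearly classical one.

For Cauchy errors and constant scale,

$$\mathcal R_n\sim\frac{\log\log n}n\quad\text{if }\epsilon_n=0,\qquad\quad \mathcal R_n^{1/2}\sim\frac{\epsilon_n}2\log\log\frac1{\epsilon_n}\quad\text{if }\epsilon_n\to0,\ n\epsilon_n^2\to\infty.$$

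The second formula is an analogue, with $n$ unknown locations and small contamination, of the min–max bias for scale studied by Martin and Zamar (1989).

## 6. Concluding remarks

For the error laws studied here, the scale function can be estimated at the classical rate, or within a logarithmic factor of it, with no smoothness of the regression function. The tail index and the decay of the characteristic function together determine the loss.

The central distribution must be known, up to the gross-error fraction in (6). The exact constants are approached very slowly, since their expansion parameter is $\log\log n$, and they should not be used as finite-sample approximations. When $r_n$ and $B_n^2$ have the same order, Theorem 4.3 determines the risk only within a factor of four.

## Appendix

Constants $c,C$ may change from line to line. We write $\phi$ for the standard normal density and $w(x)=(1+|x|)^{-\nu-1}$. Let $f_t$ be the density of $e^tU$. Dots denote derivatives in $t$, and $\dot f=\dot f_0$.

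### A.1. Preliminaries

Let $\gamma=\min(\nu/2,1)$. Finiteness of $EW^\gamma$ and Jensen's inequality give, respectively,

$$1-\hat f(t)\le C|t|^\gamma,\qquad \hat f(st)\ge\hat f(t)^{s^2}\quad(s\ge1). \tag{A.1}$$

By E1, $x^\nu P(x/W\le y)$ is bounded by $Cy^\nu$ and converges to $cy^\nu$ as $x\to\infty$. Hence, if $G$ is a polynomial times a Gaussian function,

$$x^{\nu+1}E\{W^{-1}G(x/W)\}\longrightarrow c\nu\int_0^\infty y^\nu G(y)\,dy. \tag{A.2}$$

Taking $G(y)=\phi(y)$ and $G(y)=(y^2-1)\phi(y)$ shows that, at infinity,

$$f(x)\sim c'|x|^{-\nu-1},\qquad \dot f(x)\sim\nu f(x),\qquad p(R)\sim c''R^{-\nu}. \tag{A.3}$$

Also, $(\dot f/f)(U)=E(Z^2-1\mid U)$. Thus $\int\dot f_t=0$, $\int\dot f^2/f\le2$ and $\int|\dot f_t|\le\sqrt2$.

### A.2. Upper bounds

**Proof of Proposition 2.1.** Let $\hat f_V$ be the characteristic function of $V$. Both constructions satisfy

$$|\hat f_V|\le C_\eta\hat f\ \text{ on }[-T,T],\qquad P(|V|>\eta R)\le C_\eta R^{-\nu-1}. \tag{A.4}$$

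For score (a), shifting the contour of integration by $b'\in(a,b)$ gives $|\hat f_V(t)|\le C_\eta e^{-b'|t|}$. The tails of $V$ are doubly exponential.

For score (b), we have $|\operatorname{sinc}(et/\tau_j)|\le1/e$ when $|t|\ge\tau_j$. Therefore

$$|\hat f_V(t)|\le\exp\{-A\min(k,\lfloor\Lambda(t)\rfloor)\}. \tag{A.5}$$

Moreover, $|V|\le eA\rho(L)\le\eta R$ if $A_1\ge eA/\eta$. So (A.4) holds with $C_\eta=e$.

*Step 1: the function $\chi_0$.* In this step $\eta$ is fixed and $R\to\infty$. All estimates are uniform in $z$ and $t$ in the stated ranges, in $T\ge1$, and in $V$ satisfying (A.4).

Put $G=1-\kappa$, and let $F$ denote convolution with $f$. Choose an integer $N\ge(\nu+1)/\gamma$ and use

$$\frac1{\hat f}=\sum_{j<N}(1-\hat f)^j+\frac{(1-\hat f)^N}{\hat f}. \tag{A.6}$$

We have $\hat\kappa(t)=R\hat\kappa_0(Rt)\hat f_V(t)$, where $\hat\kappa_0$ decreases faster than any power. By (A.1) and (A.4), the last term of (A.6) contributes $O(R^{-N\gamma})$ to (3). Extending the integral of the other terms to the whole line costs $O(R^{-\nu-1})$. Hence, uniformly on $\mathbb R$,

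$$\chi_0=G+G_1+O(R^{-\nu-1}),\qquad G_1=\sum_{1\le j<N}(I-F)^jG.$$

The function $G$ takes values in $[0,1]$ and has Lipschitz constant $C_\eta/R$. Thus

$$\|G_1\|_\infty\le C_\eta E\min(|U|/R,1)=o(1).$$

Next, $G_1$ is a fixed linear combination of the functions

$$F^jG(y)=E\big[1-\kappa_0\{(y+V+U_1+\dots+U_j)/R\}\big],\qquad 0\le j<N.$$

For $|y|\le R/2$, the integrand and its derivative vanish unless $|V+U_1+\dots+U_j|\ge R/2$. Therefore $G_1=O(R^{-\nu})$ and $G_1'=O(R^{-\nu-1})$ on that interval. It follows that $EG_1^2(z+e^tU)=o(R^{-\nu})$. Since $\int\dot f_t=0$, we may subtract $G_1(z)$ inside the next integral to obtain

$$\Big|\int G_1(z+x)\dot f_t(x)\,dx\Big|\le C_\eta R^{-\nu}\int\min\Big(\frac{|x|}R,1\Big)|\dot f_t|+2\|G_1\|_\infty\int_{|x|>R/4}|\dot f_t|=o(R^{-\nu}).$$

For the main term, (A.4) gives, for large $R$,

$$\big|G(z+x)-1\{|x|>R\}\big|\le C_\eta R^{-\nu-1}+1\{\,||x|-R|\le3\eta R\}.$$

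Combine these estimates with (A.3). There is an $R_0$ such that, for $R\ge R_0$, we have $\|\chi_0-G\|_\infty\le\eta/2$, the function $\chi_0$ satisfies (5), and

$$\big|\partial_tE\chi_0(z+e^tU)-\nu e^{\nu t}p(R)\big|\le C\eta\,p(R). \tag{A.7}$$

Here $C$ is independent of $\eta$.

*Step 2: score (a).* For $|z|\le M_1$,

$$0\le E\chi(z+U)=G(z)\le P(|V|>R-M_1)\le C\exp\{-ce^{\pi R/(2b)}\}.$$

Since $e^{\pi R/(2b)}=L^{(1+\eta)/(1+\eta/2)}$, this is at most $e^{-2L}$ for large $L$. Integrating (A.7) from $0$ to $t$ proves (4).

*Step 3: score (b).* Take $A_1\ge\tau_1R_0$, so that $R\ge R_0$. We may assume $R_0\ge2M_1$. By (A.5), $\|u_0-G\|_\infty\le C_\eta e^{-Ak}$. As $G$ vanishes on $[-R/2,R/2]$, we have $|u_0|\le C_\eta e^{-Ak}$ there, and $|u_0|\le C_\eta$ everywhere.

The function $\omega$ is a polynomial of degree at most $2k$ in $s$, with no constant term. Its Fourier transform is therefore supported in $[-T,T]$, and that of $u_0\omega$ in $[-2T,2T]$. Binomial bounds give

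$$\omega\le4^ks^{k+1},\qquad 1-\omega(z)\le\min\{1,4^k(1-s(z))^k\}\le\min\{1,(Tz/k)^{2k}\}.$$

Since $\rho(L)\ge k/T$, we have $s(z)\le64/A_1^2$ for $|z|\ge R/2$. Also, $\int s=4\pi k/T$, and $\hat f(2T)\ge e^{-4k}$ by (A.1). Consequently, for large $A$ and $A_1$,

$$\|\chi_1\|_\infty\le Te^{4k}\int|u_0\omega|\le C_\eta k\{4e^4\max(e^{-A},64/A_1^2)\}^k\le C_\eta e^{-k}.$$

This is $o(p(R))$ as $L\to\infty$, because $R\le A_1k/\tau_1$. Thus $\chi$ has the stated range and satisfies (5) and (A.7).

Finally, $E\chi(z+U)=u_0(z)\{1-\omega(z)\}$. We have $\min(1,M_1/x)\le(e+M_1)/(e+x)$ for $x>0$. For $|z|\le M_1$, it follows from (2) that

$$|E\chi(z+U)|\le C_\eta e^{-Ak}(e+M_1)^{2k}(e+k/T)^{-2k}\le e^{-2L},$$

provided $A$ is large. Integrating (A.7) again gives (4). ∎

**Proof of Theorem 4.1.** In this proof $C$ is independent of $K$, $\beta$ and $Q$. The $o(\cdot)$ terms refer to $n\to\infty$ with these quantities fixed, uniformly in the stage $j$. Since $1/p=O(L_n^\nu)$, we have $\epsilon=o(p)$ and $e^{-2L_n}/p=o(\epsilon/p+1/n)$.

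By (4) and the bound $\|\theta'\|\le\sqrt Q$, the expectation of each initial average is within $C\eta$ of $e^{\nu\theta(x)}$ throughout its interval. Each average has at least $n^{1/4}-1$ terms. Hoeffding's inequality shows that, for large $K$, the event

$$\Omega=\{\|\hat\theta_J-\theta\|_\infty\le K^{-3}\}$$

has probability $1-O(\exp(-n^{1/5}))$. The loss is bounded, so the complement of $\Omega$ is negligible. On $\Omega$, the truncation at each stage can only reduce the error.

Fix $j$, condition on the observations used before stage $j$, and work on $\Omega$. Then $d_i=\theta(x_i)-\tilde\theta_i$ satisfies $|d_i|\le3K^{-3}$. For an uncontaminated observation, $Y_ie^{-\tilde\theta_i}=z_i+e^{d_i}U_i$ with $|z_i|\le M_1$. Write $B=\epsilon/(2\nu p)$. Proposition 2.1 gives

$$|E\tilde Y_i-\theta(x_i)|\le CK^{-3}|d_i|+(1+C/K)B+o(1/n),\qquad \operatorname{Var}\tilde Y_i\le\frac{1+C/K}{\nu^2p}.$$

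All cells have length at most $2K^{j+1}/n$. The squared lengths of the training cells sum to $(1+6/K+o(1))K^j/n$.

Put $a_j=K^{j/2}\mathcal P(v_n)^{1/2}$. Replacing $\theta$ by its step approximation costs $O(K^{j+1}/n)=o(a_j)$ in $L^2$. Averaging over cells is a contraction in $L^2$. We can therefore write

$$\tilde Y^{\rm tr}=\theta+b+\xi,\qquad \tilde Y^{\rm val}=\theta+b'+\xi',$$

where $\xi$ and $\xi'$ are conditionally independent and centered, and

$$\|b\|,\ \|b'\|\le CK^{-3}\|\hat\theta_{j+1}-\theta\|+(1+C/K)B+o(a_j). \tag{A.8}$$

Each Fourier coefficient of $\xi$ has variance at most $(1+C/K)K^jv_n$. For $\theta\in\Theta(\beta,Q)$, comparison of a sum with an integral yields

$$E\|S_{\beta,h}(\theta+\xi)-\theta\|^2\le Qh^{2\beta}+(1+C/K)K^jv_n\Big\{1+\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)h}\Big\}.$$

This is at most $(1+C/K)a_j^2$ at $h=h(K^jv_n)$, and also at the nearest grid bandwidth. The same bound holds for integration over $[0,1]$ when $\theta\in\Theta_0$. Call the relevant smoother $S_*$. It is a contraction, so the fixed-bandwidth version has error at most $\|S_*(\theta+\xi)-\theta\|+\|b\|$.

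For the cross-validated version, let $y_*=S_*\tilde Y^{\rm tr}$ and let $\hat y$ be the selected candidate. Let $\Xi$ be the maximum of $|\langle\xi',y-y_*\rangle|/\|y-y_*\|$ over the candidates $y\ne y_*$. By (8),

$$\|\hat y-\theta-b'\|^2\le\|y_*-\theta-b'\|^2+2\Xi\|\hat y-y_*\|.$$

The triangle inequality then gives $\|\hat y-\theta-b'\|\le\|y_*-\theta-b'\|+2\Xi$. Hence

$$\|\hat y-\theta\|\le\|S_*(\theta+\xi)-\theta\|+\|b\|+2\|b'\|+2\Xi.$$

There are $O(\log^3n)$ candidates, and they are independent of $\xi'$. Thus $E\Xi^2=O(K^{j+1}v_n\log^3n)$, which is $o(a_j^2)$ for a Sobolev class.

Let $e_j=\{E\|\hat\theta_j-\theta\|^21_\Omega\}^{1/2}$. For both versions and large $K$, (A.8) and Minkowski's inequality give

$$e_j\le K^{-2}e_{j+1}+(1+C/K)\{K^{j/2}\mathcal P(v_n)^{1/2}+\iota B\}.$$

Iterate this inequality and use $K^{-2J}\le K^2/n$. The result is $e_0\le(1+C/K)\{\mathcal P(v_n)^{1/2}+\iota B\}$. ∎

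### A.3. Least favorable regression functions

In this subsection we assume E1, E2 and $\rho(L)\to\infty$. The radius $R$ now denotes $c_0\rho(L)$ for a sufficiently small constant $c_0>0$. Under E3 it may instead denote $(1-\eta)(2a/\pi)\log L$, for any fixed $\eta\in(0,1)$. Limits are taken as $L\to\infty$.

Since $\sum1/\tau_j$ diverges, the index of regular variation of $\Lambda$ is at least one. Potter's bound for its inverse gives

$$\tau_s/\tau_{s'}\le C(s/s')^2,\qquad s\ge s'\ge1. \tag{A.9}$$

Compute $\int_0^\infty t^j\hat f(t)\,dt$ in two ways. By (A.9) and Stirling's formula,

$$2^{(j-1)/2}\,\Gamma\Big(\frac{j+1}2\Big)EW^{-j-1}=\frac1{j+1}\int_0^\infty\tau_s^{j+1}e^{-s}\,ds\le(C\tau_{j+1})^{j+1}\le C'^{\,j+1}\tau_1\cdots\tau_j.$$

In particular, $EW^{-1}<\infty$. Together with (A.2), this shows that $f_t\asymp w$ and $|\dot f_t|+|\ddot f_t|\le Cw$ for $|t|\le1$.

Cramér's inequality for Hermite functions gives $|\phi^{(j)}(y)|\le\sqrt{j!}\,e^{-y^2/4}$. Separating the events $W<1$ and $W\ge1$, we obtain

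$$|f^{(j)}(x)|\le C\sqrt{j!}\,(1+EW^{-j-1})\,w(x)\le Cm_jw(x),\qquad m_j=C_0^j\tau_1\cdots\tau_j,$$

with $m_0=1$ and some $C_0\ge1$. The second inequality uses the preceding display and $EW^{-j-1}\ge(EW^{-1})^{j+1}$.

Consider measurable functions $\psi$ such that, with $u(z)=E\psi(z+U)$,

$$\int|\psi|f\le1,\qquad \sup_{|z|\le M}|u(z)|\le e^{-L/30}. \tag{A.10}$$

Because $w(y-x)\le w(y)/w(x)$, they satisfy

$$|u^{(j)}(x)|\le Cm_j(1+|x|)^{\nu+1}. \tag{A.11}$$

The first lemma shows that near-unbiasedness on $[-M,M]$ forces near-unbiasedness on $[-R,R]$. Its general case follows the method of Bang (1953). The case E3 uses the classical loss of accuracy of analytic continuation along a strip; see Trefethen (2020).

**Lemma A.1.** *For each fixed $j\ge0$, $\sup_{|x|\le R}|u^{(j)}(x)|=o(R^{-\nu})$, uniformly under (A.10).*

**Proof.** *General case.* Write $\rho=\rho(L)$ and $v=u/(C\rho^{\nu+1})$, with $C$ chosen so that $|v^{(j)}|\le m_j$ on $[-\rho,\rho]$ for all $j$. Say that $(P_l)$ holds at $x$ if

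$$|v^{(j)}(x)|\le e^{j-l}m_j\quad\text{for all }j\ge0.$$

The inequalities with $j\ge l$ are automatic on $[-\rho,\rho]$. If $(P_l)$ holds at $x$ and $j<l$, Taylor's formula gives, within this interval,

$$|v^{(j)}(x+y)|\le\sum_{i=0}^{l-j}e^{j+i-l}m_{j+i}\frac{|y|^i}{i!}\le e^{j-l}m_j\exp(eC_0\tau_l|y|).$$

Thus $(P_{l-1})$ holds at $x+y$ whenever $|y|\le1/(eC_0\tau_l)$.

We next show that $(P_k)$ holds at 0 for $k=\lfloor c_1k(L)\rfloor$, if $c_1$ is small. Put $d=\min(M,c_2k/\tau_k)$. V. A. Markov's coefficient inequality states that a polynomial $P$ of degree at most $D$ satisfies $|P^{(j)}(0)|\le(D/d)^j\sup_{[-d,d]}|P|$. Apply it to the Taylor polynomial of $v$ of degree $2k-1$. For $j\le k$,

$$\frac{|v^{(j)}(0)|}{m_j}\le\frac{(2k/d)^j}{m_j}\,e^{-L/30}+e^{2k}\Big(\frac{C_0\tau_{2k}d}{2k}\Big)^{2k-j}. \tag{A.12}$$

By (A.9), we can fix $c_2$ so that the second term is at most $e^{-k}/2$. Also by (A.9), $m_j\ge C^{-k}\tau_k^j$. The first term is therefore at most $(e+k/\tau_k)^{Ck}e^{-L/30}$.

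Let $k'=k(L)-1$, so that $k'\log(e+k'/\tau_{k'})<L$. Since $k/\tau_k\le C(k'/k)(k'/\tau_{k'})$,

$$k\log(e+k/\tau_k)\le\frac k{k'}\Big\{1+\log\frac{Ck'}k\Big\}L.$$

For small $c_1$, the first term of (A.12) is then also at most $e^{-k}/2$. This proves $(P_k)$ at 0.

Take $l=\lceil\sqrt\rho\,\rceil$, which is smaller than $k$ for large $L$. By iteration, $(P_l)$ holds for

$$|x|\le\frac1{eC_0}\sum_{l<j\le k}\frac1{\tau_j}.$$

As $1/\tau_j$ decreases, the sum is at least $\rho k/k(L)-l/\tau_1\ge c_1\rho/2$. Hence $|u^{(j)}|\le C_j\rho^{\nu+1}e^{-\sqrt\rho}$ on $[-c_0\rho,c_0\rho]$, as required.

*Case E3.* Choose $b$ with $(1-\eta)a<b<a$. Then

$$\sqrt{2\pi}\,E\{W^{-1}e^{b^2/(2W^2)}\}=\int e^{bt}\hat f(t)\,dt<\infty.$$

Separating $W<1$ and $W\ge1$ as before shows that $f$ is analytic on $|\operatorname{Im}z|<b$, with $|f(x+iy)|\le Cw(x)$. For a suitable $C$, the function $v(z)=u(z)/\{C(2b-iz)^{\nu+1}\}$ is therefore analytic and bounded by 1 on this strip.

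The map $\zeta=\tanh(\pi z/(4b))$ sends the strip onto the unit disc, and $[-M,M]$ onto a fixed segment. By (A.10) and the two-constants theorem, $|v|\le e^{-cL}$ on $|\zeta|\le1/2$. Hadamard's three-circles theorem then gives $|v|\le\exp\{-cL(1-|\zeta|^2)\}$ on the whole disc. For $z=x+iy$ with $|y|\le b/2$,

$$1-|\zeta|^2=\frac{\cos(\pi y/(2b))}{|\cosh(\pi z/(4b))|^2}\ge2^{-1/2}e^{-\pi|x|/(2b)}.$$

Thus $|u|\le CR^{\nu+1}\exp\{-cL^{1-(1-\eta)a/b}\}$ for $|x|\le R+b$ and $|y|\le b/2$. Cauchy's estimates complete the proof. ∎

**Lemma A.2.** *Uniformly under (A.10),*

$$\Big|\int\psi\dot f\Big|\le(\nu+o(1))\int_{|x|>R}|u|f+o(R^{-\nu}).$$

**Proof.** If $g_1,g_2$ are bounded and $g_i/w\to c_i$ at infinity, then

$$(g_1*g_2)/w\longrightarrow c_1\int g_2+c_2\int g_1. \tag{A.13}$$

To see this, split the convolution integral at $|y|=|x-y|$ and use dominated convergence.

For an integer $N$, put $J_1=\sum_{j<N}(I-F)^j\dot f$. Since $\int\dot f=0$, (A.13) shows that each term with $j\ge1$ is $o(w)$. Hence $|J_1|\le Cw$, and $J_1\sim\nu f$ at infinity.

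The Fourier transform of $\dot f$ is $t\hat f'(t)$. With $X=t^2W^2/2$, splitting the expectation at $X=2\Lambda(t)$ gives

$$|t^j\hat f^{(j)}(t)|\le C_jE\{(1+X)^je^{-X}\}\le C_j'(1+\Lambda(t))^j\hat f(t).$$

Fix an integer $D>2\nu+2$. By this bound and (A.1), for large $N$ the function $(1-\hat f)^Nt\hat f'/\hat f$ has $D$ continuous derivatives on $\mathbb R$, all of polynomial growth. After division by a suitable power $(1+t^2)^r$, it is the Fourier transform of a function $J_2$ with $|J_2(x)|\le C(1+|x|)^{-D}$. By (A.6),

$$\dot f=f*J_1+\{(1-\partial^2)^rf\}*J_2.$$

Since $w*w\le Cw$, Fubini's theorem applies and gives

$$\int\psi\dot f=\int uJ_1+\int\{(1-\partial^2)^ru\}J_2.$$

By Lemma A.1, the interval $[-R,R]$ contributes $o(R^{-\nu})$ to both integrals. By (A.11), the rest of the second integral is $O(R^{\nu+2-D})=o(R^{-\nu})$. The relation $J_1\sim\nu f$ bounds the rest of the first. ∎

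**Lemma A.3.** *Let $t_*=e^{-L/10}$. For each of the following two bounds there are probability measures $\mu_t$ on $[-M,M]$, affine in $t\in[-t_*,t_*]$, such that $q_t=f_t*\mu_t$ satisfies that bound uniformly in $t$:*

$$\text{(i)}\ \ \int\dot q_t^2/q_t\le(1+o(1))\,\nu^2p(R);\qquad\qquad \text{(ii)}\ \ \int|\dot q_t|\le(1+o(1))\,2\nu p(R).$$

**Proof.** Let $G_R=f*(f1_{\{|x|>R\}})$, so that $\int G_R=p(R)$. We claim that $G_R\le(1+o(1))f$ uniformly. For $|y|\le R/2$, unimodality gives $G_R(y)\le p(R)f(y)$. For $|y|>R/2$ and any fixed $d<R$, (A.13) gives

$$G_R(y)\le f*f(y)-\int_{-d}^df(x)f(y-x)\,dx=\{1+p(d)+o(1)\}f(y).$$

Letting $d\to\infty$ proves the claim. By the Cauchy–Schwarz inequality,

$$\int_{|x|>R}|u|f\le\int|\psi|G_R\le\min\big\{(1+o(1))\,p(R)^{1/2}\|\psi\|_{L^2(f)},\ \ p(R)\|\psi\|_\infty\big\}. \tag{A.14}$$

Let $\mathcal C$ be the convex set of functions $(f*\lambda)/f$, where $\lambda$ is a finitely supported signed measure on $[-M,M]$ with total variation norm $\|\lambda\|\le2e^{L/30}$. For $s=1$ or $s=2$, the Hahn–Banach theorem gives

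$$\operatorname{dist}_{L^s(f)}(\dot f/f,\mathcal C)=\sup_\psi\Big\{\int\psi\dot f-2e^{L/30}\sup_{[-M,M]}|u|\Big\},$$

where $\psi$ ranges over the unit ball of the dual space. Such a $\psi$ satisfies $\int|\psi|f\le1$ and $\int\psi\dot f\le\sqrt2$. The expression in braces is therefore negative unless (A.10) holds. By Lemma A.2 and (A.14), the distance is at most $(\nu+o(1))p(R)^{1/s}$.

Choose $\lambda$ achieving this bound, and replace it by $\lambda-\lambda(\mathbb R)\delta_0$. This centers the residual $(\dot f-f*\lambda)/f$. Centering does not increase its $L^2(f)$ norm and at most doubles its $L^1(f)$ norm. Now $\lambda(\mathbb R)=0$ and $\|\lambda\|\le4e^{L/30}$.

For large $L$ and $|t|\le t_*$,

$$\mu_t=(1-t_*\|\lambda\|)\,\delta_0+t_*|\lambda|-t\lambda$$

is a probability measure, and $\|\mu_t-\delta_0\|=O(e^{-L/15})$. The bounds on $\dot f_t$ and $\ddot f_t$ give

$$q_t=\{1+O(e^{-L/15})\}f,\qquad \dot q_t=\dot f_t*\mu_t-f_t*\lambda=\dot f-f*\lambda+O(e^{-L/15})f.$$

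Since $p(R)\ge cL^{-\nu}$, the remainders are negligible. The choices $s=2$ and $s=1$ give (i) and (ii), respectively. ∎

### A.4. Proofs of the minimax results

**Proof of Theorems 4.2 and 4.3.** The upper bound in Theorem 4.2 is Theorem 4.1 with score (b), for which $p\asymp1/D_n$. The upper bounds in Theorem 4.3 follow by using score (a) and letting $K\to\infty$, since then $p/p_n\to(1+\eta)^{-\nu}$.

For the lower bounds, first suppose that $\rho(L)\to\infty$. Given $\theta$, draw the values $g(x_i)$ independently from $\mu_{\theta(x_i)}$. Every such $g$ is admissible. After averaging over $g$, the uncontaminated responses are independent with densities $q_{\theta(x_i)}$. Estimators may be truncated to $[-M_0,M_0]$, so the loss may be taken to be bounded.

*The sampling term.* Model (6) contains model (1). Use Lemma A.3(i) with $L=\log n$, so that $t_*=n^{-1/10}$. Let $I$ be the resulting bound on the Fisher information, and put $v=1/(nI)=n^{-1+o(1)}$.

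We apply the van Trees inequality (Gill and Levit, 1995). For a coordinate with an independent, smooth, compactly supported prior, it bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the prior information.

For $\Theta_0$, a smooth prior on $[-t_*,t_*]$ gives $\mathcal R_n\ge(nI+Ct_*^{-2})^{-1}\sim v$.

For $\Theta(\beta,Q)$, fix $\delta\in(0,1)$. Let $h=h(v)$ and $y_l=2\pi lh$, and take

$$\theta(x)=\sqrt2\sum_{\delta\le y_l<1}s_l\{\xi_l\cos(2\pi lx)+\xi_l'\sin(2\pi lx)\},\qquad s_l^2=v(y_l^{-\beta}-1).$$

The variables $\xi_l,\xi_l'$ are i.i.d. with a smooth compactly supported density, second moment 1, and Fisher information at most $1+\delta$. For large $n$,

$$\|\theta\|_\infty=O(\sqrt v/h)=O(v^{1/6})\le t_*.$$

Moreover,

$$E\|\theta^{(\beta)}\|^2\longrightarrow Q\,\frac{\int_\delta^1y^\beta(1-y^\beta)\,dy}{\int_0^1y^\beta(1-y^\beta)\,dy}<Q.$$

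Hoeffding's inequality gives $P\{\theta\notin\Theta(\beta,Q)\}\le e^{-c/h}$.

The squares of each basis function sum to $n$ over the design points. The Fisher information for each coefficient is thus at most $1/v$. Its Bayes risk is at least

$$\{1/v+(1+\delta)/s_l^2\}^{-1}\ge v(1-y_l^\beta)/(1+\delta).$$

Summing over the coefficients,

$$\mathcal R_n\ge\frac{1+o(1)}{1+\delta}\,\frac v{\pi h}\int_\delta^1(1-y^\beta)\,dy-Ce^{-c/h}.$$

Letting $\delta\to0$ gives $\mathcal R_n\ge(1-o(1))\mathcal P(v)$.

*The contamination term.* Suppose $\epsilon>0$, and use Lemma A.3(ii) with $L=\log(1/\epsilon)$. The total variation distance between $q_t$ and $q_{-t}$ is at most $(1+o(1))\,2\nu p(R)\,t$. It is therefore at most $\epsilon$ for some

$$t=(1-o(1))\,\frac\epsilon{2\nu p(R)}\le t_*.$$

The function $(1-\epsilon)\max(q_t,q_{-t})$ then has integral at most one. Complete it to a probability measure. This measure equals both $(1-\epsilon)q_t+\epsilon H$ and $(1-\epsilon)q_{-t}+\epsilon H'$ for suitable $H$ and $H'$.

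The constant log-scales $t$ and $-t$ belong to both types of class, and they now produce the same distribution of the sample. Hence $\mathcal R_n\ge t^2$.

Both values of $L$ used above are at least $L_n$. Taking $R=c_0\rho(L)$ proves the lower bound in Theorem 4.2. Under E3, taking $R=(1-\eta)(2a/\pi)\log L$ and letting $\eta\to0$ proves the lower bound in Theorem 4.3.

It remains to treat bounded $\rho$, where $D_n\asymp1$. Take $g=0$. Revealing the variables $W_i$ gives a normal scale model with Fisher information 2 per observation. The first argument then yields $\mathcal R_n\ge c\,\mathcal P(1/n)$. The second argument, with $q_t=f_t$ and $\int|\dot f_t|\le\sqrt2$, yields $\mathcal R_n\ge c\epsilon^2$. ∎

**Proof of Corollary 4.1.** By Theorem 4.2, the classical rate holds if and only if $\sum_j1/\tau_j<\infty$. Tonelli's theorem gives

$$\sum_{j\ge1}\frac1{\tau_j}=\int_0^\infty\frac{\lfloor\Lambda(t)\rfloor}{t^2}\,dt.$$

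This is finite if and only if $\int\Lambda(t)(1+t^2)^{-1}dt$ is finite. ∎

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bang, T., 1953. The theory of metric spaces applied to infinitely differentiable functions. Math. Scand. 1, 137–152.

Boente, G., Ruiz, M., Zamar, R., 2010. On a robust local estimator for the scale function in heteroscedastic nonparametric regression. Statist. Probab. Lett. 80, 1185–1195.

Boente, G., Ruiz, M., Zamar, R., 2012. Bandwidth choice for robust nonparametric scale function estimation. Comput. Statist. Data Anal. 56, 1594–1608.

Bonhomme, S., 2012. Functional differencing. Econometrica 80, 1337–1385.

Butucea, C., Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309–340.

Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

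Einmahl, J.H.J., de Haan, L., Zhou, C., 2016. Statistics of heteroscedastic extremes. J. R. Stat. Soc. Ser. B 78, 31–51.

Ghement, I., Ruiz, M., Zamar, R., 2008. Robust estimation of error scale in nonparametric regression models. J. Statist. Plann. Inference 138, 3200–3216.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Ingham, A.E., 1934. A note on Fourier transforms. J. London Math. Soc. 9, 29–32.

Jin, J., Mackey, L., Syrgkanis, V., 2025. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kotekal, S., 2024. Variance estimation in compound decision theory under boundedness. Advances in Neural Information Processing Systems 37.

Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. Proc. 35th International Conference on Machine Learning.

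Martin, R.D., Zamar, R., 1989. Asymptotically min–max bias robust M-estimates of scale for positive random variables. J. Amer. Statist. Assoc. 84, 494–501.

Neyman, J., Scott, E.L., 1948. Consistent estimates based on partially consistent observations. Econometrica 16, 1–32.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16, 120–133.

Rice, J., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.
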